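\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Peel}{\mathrm{Peel}}

\title{Conditional Linear Regression without Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional linear regression we look for a $k$-DNF that selects a given fraction of a population, together with a linear rule that predicts well on that segment. The algorithm of Calderon, Juba, Li, Li and Ruan requires the $t$ terms of the target condition to have almost identical covariances, and it inflates the loss by a factor $\tilde O(t)$, where $t$ can be of order $n^k$ for $n$ Boolean attributes. In the noise model of their analysis, we reduce the factor to $\tilde O(\min\{t,n^{4k/13+\eta}\})$ for every fixed $\eta>0$, under a much weaker covariance hypothesis. For arbitrary bounded noise, we obtain $\tilde O(t)$ when the covariances agree up to constant factors, and we prove that $t^{1-\eta}$ is NP-hard even when they are equal. The main ingredient is an $\tilde O(m^{4/13+\eta})$-approximation for Red-Blue Set Cover with $m$ sets, which improves on the $\tilde O(m^{1/3})$ of Chlamt\'a\v{c}, Makarychev and Vakilian.
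\end{abstract}

\section{Introduction}
A linear model may fit a population badly and still fit part of it very well. Conditional linear regression asks for such a part and its model at the same time. The part must be described by a simple formula, so that we can tell whether the model applies to a new example.

For instance, suppose a courier wants to predict delivery time from distance and load. No linear rule may work for all trips, while one rule works for trips that are ``rural and at night, or on a motorway and in dry weather.'' The terms of such a description overlap, and this matters computationally. A badly predicted trip contributes once to the loss, however many terms it satisfies. An algorithm that prices each term separately charges for that trip many times, and so cannot recognize a collection of terms whose errors fall on the same few trips. We study how much of this double counting can be avoided in polynomial time.

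\subsection{Our contributions}
The problem is due to Juba~\cite{juba}. Suppose that some $t$-term $k$-DNF of probability at least $\mu$ admits a linear rule with conditional squared loss $\epsilon$. Calderon et al.~\cite{cjllr} find a condition of probability $(1-\gamma)\mu$ and a rule with loss $O(t\log(\mu N)(\epsilon+\gamma))$, using a number $N$ of examples that is cubic in the dimension. They ask whether their hypothesis on the covariances can be weakened or removed, whether their factor is optimal, and whether it can be brought down to about $n^{k/2}$. We address all three questions.
\begin{itemize}
\item \emph{If the residual is uncorrelated with the predictors, as it is in their analysis, we obtain the factor $O(\min\{t,n^{4k/13+\eta}\}\log(2/\gamma))$.} We need only a constant number of terms whose pooled covariance dominates that of the whole condition up to a polynomial factor.
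\item \emph{For arbitrary bounded residuals we obtain $O(t\log(2/\gamma))$}, when the covariances of the terms agree up to constant factors. In both results the sample size is independent of the dimension.
\item \emph{For arbitrary residuals the exponent of $t$ is optimal.} Unless $\mathrm{NP}=\mathrm{RP}$, the factors $t^{1-\eta}$ and $n^{k(1-\eta)}$ are unattainable even with identical covariances. With no covariance hypothesis, no polynomial factor is attainable even without noise.
\end{itemize}
The first result rests on a new covering algorithm (Theorem~\ref{thm:cover}). It also lowers the best known approximation exponent for Red-Blue Set Cover from $1/3$ to $4/13+\eta$.

\subsection{Related Work}
Juba and Liang~\cite{jl} replace the covariance hypothesis of~\cite{cjllr} by certifiable hypercontractivity and variance bounds, and use a sum-of-squares relaxation. They keep the step that copies each example once for every term it satisfies, which is the origin of the factor $t$. Their hypotheses are of a different kind from ours, and we do not claim to subsume them. Hainline et al.~\cite{hjlw} obtain the factor $\tilde O(n^{k/2})$, but only for rules with a constant number of nonzero coefficients. Like them, we first list candidate rules and then search for a condition for each. Fitting a rule on a single term already appears in~\cite{juba}.

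For a fixed rule, the search for a condition is a weighted, partial form of Red-Blue Set Cover~\cite{carr}. Zhang et al.~\cite{zmj}, building on Peleg~\cite{peleg}, obtain the factor $\tilde O(\sqrt m)$ with $m$ available terms, and Juba et al.~\cite{jlm} obtain $\tilde O(t)$. Awasthi et al.~\cite{abs} reach $m^{1/3+\eta}$ for agnostic learning of disjunctions, with an output that is not a disjunction. The best ratio we know of for Red-Blue Set Cover is the $\tilde O(m^{1/3})$ of Chlamt\'a\v{c}, Makarychev and Vakilian~\cite{cmv}. They also show that exponents below $1/4$ would refute the Hypergraph Dense-vs-Random conjecture.

Our covering algorithm borrows several tools. The peeling step is a weighted form of Lemma~3.1 of~\cite{cmv}. Our stars and spreads are versions of the hair and backbone steps in the log-density method of Bhaskara et al.~\cite{bccfv}, as adapted to Minimum $k$-Union by Chlamt\'a\v{c}, Dinitz and Makarychev~\cite{cdm}. Paying once for all points of high degree is also from~\cite{cdm}, and Lemma~\ref{lem:core} is a variant of their Claim~3.2. Their algorithm relies on an exact routine for the least expanding subfamily. That routine measures progress by the number of sets chosen, whereas we must measure the mass of their union. Our new step avoids it: we track the best density reachable at several exponents, and derive inequalities among these densities that cannot all hold.

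\section{Preliminaries and Definitions}
Examples $(\x,\y,z)$ are drawn from a distribution $D$, with $\x\in\{0,1\}^n$, $\y\in\mathbb R^d$ and $\|\y\|_2\le B$. Rules come from $\Hh=\{\w:\|\w\|_2\le r\}$. As in the generalization bound of~\cite{cjllr}, the target is bounded. We take $|z|\le Br$, so that every squared error is at most $\Lambda=4B^2r^2$. Running times count arithmetic operations.

A \emph{term} is a conjunction of at most $k$ literals, and a $k$-DNF is a disjunction of terms. We regard $k$ as fixed, so there are $m=O(n^k)$ terms. We assume $m\ge2$ and $t\le m$. For a condition $\cc$, write
\[
P(\cc)=\Pr[\cc(\x)=1],\qquad
F_\cc(\w)=\Ex\big[(z-\langle\w,\y\rangle)^2\,\cc(\x)\big],\qquad
\Sigma_\cc=\Ex[\y\y^\top\mid\cc(\x)=1].
\]
We refer to $\Sigma_\cc$ as the covariance. The \emph{conditional loss} of $\w$ on $\cc$ is $F_\cc(\w)/P(\cc)$. The empirical versions of $P$ and $F$ are $\hat P$ and $\hat F$.

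\begin{definition}[Conditional linear regression]\label{def:clr}
We are promised a $k$-DNF $\cc^*$ with at most $t$ terms and $P(\cc^*)\ge\mu$, and a rule $\w^*\in\Hh$ with conditional loss at most $\epsilon$ on $\cc^*$. From examples, we must find a $k$-DNF $\hat\cc$ with $P(\hat\cc)\ge(1-\gamma)\mu$ and a rule $\hat\w$ with small conditional loss on $\hat\cc$.
\end{definition}
We discard the terms of $\cc^*$ that have probability zero, and put $\mu^*=P(\cc^*)$.

\begin{theorem}[Main theorem]\label{thm:main}
Fix integers $k,s\ge1$ and $\eta>0$. There is an algorithm that, given $t,\mu,B,r$ and $\gamma,\delta\in(0,1/2]$, draws
\[
N=O\Big(\frac{(1+Br)^4}{\mu\gamma^2}\Big(t\log^3m\,\log\frac2\gamma+\log\frac1\delta\Big)\Big)
\]
examples and runs in time polynomial in $n,d,N$. Under the promise of Definition~\ref{def:clr}, with probability at least $1-\delta$ it returns a $k$-DNF $\hat\cc$ and a rule $\hat\w\in\Hh$ such that $P(\hat\cc)\ge(1-\gamma)\mu$ and the following hold for all $K\ge1$ and $\lambda\ge0$.
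\begin{enumerate}
\item[(a)] If $\Sigma_{T'}\preceq K\Sigma_T+\lambda I$ for all terms $T,T'$ of $\cc^*$, then the conditional loss is
\[
O\big(t\log(2/\gamma)\,(K(\epsilon+\gamma)+\lambda r^2)\big).
\]
\item[(b)] If some disjunction $\cc_0$ of at most $s$ terms of $\cc^*$ satisfies
\[
\Ex[(z-\langle\w^*,\y\rangle)\y\mid\cc_0]=0
\quad\text{and}\quad
\Sigma_{\cc^*}\preceq K\Pr[\cc_0\mid\cc^*]\,\Sigma_{\cc_0}+\lambda I,
\]
then the conditional loss is
\[
O\big(\min\{t,m^{4/13+\eta}\}\log(2/\gamma)\,(\epsilon+K\gamma+\lambda r^2)\big).
\]
\end{enumerate}
\end{theorem}

In (b), $K$ multiplies only $\gamma$. Any polynomially large $K$ can therefore be absorbed by running the algorithm with $\gamma/K$. The individual terms may have singular covariances.

To compare with~\cite{cjllr}, let $S_0$ be their spectral parameter. It is the maximum, over subformulas of $\cc^*$ of conditional probability at least $\gamma/t$, of the operator norm of the stacked matrices $\Sigma_T-\Sigma_{\cc^*}$, divided by the square root of their number. They require a $\kappa$-strongly convex loss with
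\[
S_0/\kappa=O\big(\sqrt\mu/(t\log(1/\mu))\big).
\]
Pairing any term $T$ with the most probable term shows that $\|\Sigma_T-\Sigma_{\cc^*}\|\le\sqrt2S_0$. If the squared error is itself $\kappa$-strongly convex on each term, then $\Sigma_T\succeq\frac\kappa2I$, and (a) applies with $K=1+6S_0/\kappa$ and $\lambda=0$. Thus $S_0/\kappa=O(1)$ suffices for us. If the convexity comes from a regularizer $\frac\kappa2\|\w\|^2$, then (a) applies with $K=1$ and $\lambda=3S_0$, and $\lambda r^2$ is at most of the order of the regularizer's range on $\Hh$.

The noise condition in (b) is absent from the statement of their theorem, but Section~3.4 of~\cite{cjllr} uses it on every term. Given that condition, (b) applies with $\cc_0$ the most probable term and the above values of $K$ multiplied by $t$. Section~\ref{sec:hard} shows that neither hypothesis of (b) can simply be dropped.

\section{A List of Candidate Rules}\label{sec:list}
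Our candidates are the least squares fits on all formulas with at most $s$ terms. In Section~\ref{sec:gen} we check that, with high probability, the fit $\w_\cc\in\Hh$ on any disjunction $\cc$ of at most $s$ terms of $\cc^*$ satisfies
\begin{equation}\label{eq:fit}
F_\cc(\w_\cc)\le F_\cc(\w^*)+\gamma\mu^*.
\end{equation}
Under (a), some candidate has a small double-counted loss. Under (b), some candidate has a small true loss.

\begin{lemma}\label{lem:list}
Assume \eqref{eq:fit}. Under hypothesis (a), some term $T$ of $\cc^*$ satisfies
\[
\sum_{T'\in\cc^*}F_{T'}(\w_T)\le10\,t\mu^*\big(K(\epsilon+\gamma)+\lambda r^2\big).
\]
Under hypothesis (b), $F_{\cc^*}(\w_{\cc_0})\le8\mu^*(\epsilon+K\gamma+\lambda r^2)$.
\end{lemma}
\begin{proof}
For (a), put $W=\sum_{T'\in\cc^*}P(T')\le t\mu^*$. Each term has $F_{T'}(\w^*)\le\epsilon\mu^*$, so by averaging some term $T$ has
\[
\frac{F_T(\w^*)+\gamma\mu^*}{P(T)}\le\frac{t(\epsilon+\gamma)\mu^*}{W}.
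\]
Let $\uu=\w_T-\w^*$, so $\|\uu\|\le2r$. Since $\langle\uu,\y\rangle$ is the difference of two residuals, \eqref{eq:fit} gives
\[
\uu^\top\Sigma_T\uu\le\frac{2F_T(\w_T)+2F_T(\w^*)}{P(T)}\le\frac{4t(\epsilon+\gamma)\mu^*}{W}.
\]
The claim now follows from
\[
\sum_{T'}F_{T'}(\w_T)\le2t\epsilon\mu^*+2\sum_{T'}P(T')\,\uu^\top\Sigma_{T'}\uu
\le2t\epsilon\mu^*+2W\big(K\uu^\top\Sigma_T\uu+4\lambda r^2\big).
\]
For (b), let $\uu=\w_{\cc_0}-\w^*$. The noise condition removes the cross term, so
\[
P(\cc_0)\,\uu^\top\Sigma_{\cc_0}\uu=F_{\cc_0}(\w_{\cc_0})-F_{\cc_0}(\w^*)\le\gamma\mu^*.
\]
Hence $\uu^\top\Sigma_{\cc^*}\uu\le K\gamma+4\lambda r^2$. Finally, $F_{\cc^*}(\w_{\cc_0})\le2\epsilon\mu^*+2\mu^*\uu^\top\Sigma_{\cc^*}\uu$.
\end{proof}

\section{Finding Cheap Groups of Terms}\label{sec:groups}
Once a rule is fixed, each example has a cost, namely its squared error, and each term is a set of examples. In this section we show that if some unknown family of sets has a very cheap union, then a polynomially long list contains a group of sets that share most of their cost and include many members of that family.

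We work with a finite set $\Omega$ of points, costs $\omega:\Omega\to[0,\infty)$ extended additively to subsets, and at most $m$ sets $R_j\subseteq\Omega$. For a family $U$ of indices, let $R(U)=\bigcup_{j\in U}R_j$ and $\deg_U(i)=|\{j\in U:i\in R_j\}|$. Put $L=\lceil\log_2m\rceil+1$. Since $\sum_{i\le m}1/i\le L$, any numbers $a_1\ge\dots\ge a_q\ge0$ with $q\le m$ satisfy
\begin{equation}\label{eq:harm}
\max_i\ i\,a_i\ge\frac1L\sum_ia_i.
\end{equation}

\subsection{Preprocessing}
Algorithm~\ref{alg:peel} pays for points of high degree, and sorts the sets by the cost that remains. We call its output $U_1$ the \emph{light class}.

\begin{algorithm}[h]
\caption{$\Peel(U,\beta)$}\label{alg:peel}
\begin{algorithmic}
\STATE \textbf{Input:} a nonempty family $U$ of sets, each of cost at most $m$, and a budget $\beta\ge1$.
\STATE $X\gets\emptyset$, $V\gets U$.
\FOR{$\rho=2^{L-1},\dots,4,2$}
\STATE Add to $X$ every point $i$ with $\deg_V(i)>\rho|U|/\beta$.
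\STATE $X_\rho\gets X$,\quad $U_\rho\gets\{j\in V:\omega(R_j\setminus X)>\rho/2\}$,\quad $V\gets V\setminus U_\rho$.
\ENDFOR
\STATE $X_1\gets X$, $U_1\gets V$.
\STATE \textbf{Return} the $L$ pairs $(U_\rho,X_\rho)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[cf.\ Lemma 3.1 of \cite{cmv}]\label{lem:peel}
The classes $U_\rho$ partition $U$. For every $\rho$ we have $\omega(X_\rho)\le(L-1)\beta$, and $\omega(R_j\setminus X_\rho)\le\rho$ for all $j\in U_\rho$. If $\rho\ge2$, then also $\omega(R_j\setminus X_\rho)>\rho/2$ for all $j\in U_\rho$, and $\deg_{U_\rho}(i)\le\rho|U|/\beta$ for all $i\notin X_\rho$.
\end{lemma}
\begin{proof}
When iteration $\rho$ begins, every $j\in V$ has $\omega(R_j\setminus X)\le\rho$. Thus $\sum_{i\notin X}\omega(i)\deg_V(i)\le\rho|U|$, and the points added in this iteration cost at most $\beta$. The other claims hold by construction.
\end{proof}

In particular, \emph{any $\beta$ sets from the light class have a union of cost at most $L\beta$}.

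We will peel the whole instance once, with an integer budget $\tau\le m$, keep one class $U_{\rho_0}$, and delete $X_{\rho_0}$ from its sets. The result has the following form.

\begin{definition}\label{def:reduced}
A family $\Uu$ of at most $m$ sets, each of cost at most $\min\{m,\rho_0\}$, is \emph{$(\tau,\rho_0)$-reduced} if either $\rho_0=1$, or every set costs more than $\rho_0/2$ and every point has degree at most $\Delta_0:=\rho_0m/\tau$.
\end{definition}

\subsection{Candidate Families}
Fix a $(\tau,\rho_0)$-reduced family $\Uu$. The \emph{star} of a point $i$ in a family $V$ is $\{j\in V:i\in R_j\}$. Let $\Cc_0$ consist of $\Uu$ and all stars in $\Uu$.

To form $\Cc_{\ell+1}$, start from $\Cc_\ell$. For every $U\in\Cc_\ell$, every $\beta\in\{1,\dots,\tau\}$ and every class $V=U_\rho$ of $\Peel(U,\beta)$ with $\rho\ge2$, add
\begin{itemize}
\item all stars in $V$, and
\item for each $\Delta\in\{1,\dots,m\}$ and each $\nu>0$, the \emph{spread}
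\[
\{j\in\Uu:\omega(R_j\cap Y)\ge\nu\},\qquad\text{where }Y=\{i\notin X_\rho:\deg_V(i)\ge\Delta\}.
\]
\end{itemize}
Empty families are omitted throughout. Each $Y$ gives at most $m$ distinct spreads, so for an integer $h\ge1$ the list $\Cc_h$ can be built in time $(m|\Omega|)^{O(h)}$.

\subsection{Analysis of the Candidate Families}
\begin{theorem}\label{thm:structure}
Let $A=65L^4m^{4/13+12/h}$. Suppose that $S\subseteq\Uu$ satisfies
\[
\tau/(2L)\le|S|\le\tau\qquad\text{and}\qquad\omega(R(S))\le\tau/A.
\]
Then for some $U\in\Cc_h$ and $\beta\in\{1,\dots,\tau\}$, the light class of $\Peel(U,\beta)$ contains at least $\beta/L$ members of $S$.
\end{theorem}

Fix such an $S$. We first set aside the points that are shared too little within $S$. This is done only in the analysis.

\begin{lemma}\label{lem:core}
There are $Q\subseteq R(S)$ and $S^*\subseteq S$ such that $|S^*|\ge|S|/2$, every $j\in S^*$ has $\omega(R_j\cap Q)<1/2$, and every $Y'\subseteq R(S)\setminus Q$ satisfies
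\[
\sum_{j\in S^*}\min\{\tfrac12,\omega(R_j\cap Y')\}\ge\frac{A}{8L}\,\omega(Y').
\]
\end{lemma}
\begin{proof}
Let $\Phi(Y)=\sum_{j\in S}\min\{\frac12,\omega(R_j\cap Y)\}$. Take an inclusion-maximal $Q\subseteq R(S)$ with $\Phi(Q)\le\frac A{8L}\omega(Q)$; the empty set has this property. Let $S^*=\{j\in S:\omega(R_j\cap Q)<1/2\}$. Then
\[
\tfrac12|S\setminus S^*|\le\Phi(Q)\le\tau/(8L)\le|S|/4.
\]
For nonempty $Y'\subseteq R(S)\setminus Q$, maximality gives $\Phi(Q\cup Y')-\Phi(Q)>\frac A{8L}\omega(Y')$. Only members of $S^*$ contribute to this difference, and each contributes at most $\min\{\frac12,\omega(R_j\cap Y')\}$.
\end{proof}

For $a\in[0,1]$, we measure how well the list isolates $S^*$ by the density
\[
\Pi_a^{(\ell)}=\max_{U\in\Cc_\ell}\frac{|U\cap S^*|}{|U|^a}.
\]
These numbers lie in $[1/m,m]$ and are nondecreasing in $\ell$. Moreover, $\Pi_0^{(\ell)}\le\tau$ and $\Pi_1^{(\ell)}\le1$.

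The next lemma is the main step. If peeling leaves much of the cost of $U\cap S^*$ unpaid, there are two possibilities. Either some unpaid point lies in many of these sets, and its star is dense, or the unpaid points have large total cost, and their spread is dense.

\begin{lemma}\label{lem:key}
Suppose that $\rho_0\ge2$ and the conclusion of Theorem~\ref{thm:structure} fails. Let $0\le\ell<h$, $0\le b\le a\le1$ and $\theta=a/(1+a-b)$. Then
\[
A\,\big(\Pi^{(\ell)}_\theta\big)^{1+a-b}\le64L^4\,\Pi_a^{(\ell+1)}\,\Pi_b^{(\ell+1)}\,\Delta_0^{\,b}.
\]
\end{lemma}
\begin{proof}
Let $U\in\Cc_\ell$ attain $\Pi_\theta^{(\ell)}$, and put $\beta=|U\cap S^*|\in\{1,\dots,\tau\}$. The light class of $\Peel(U,\beta)$ has fewer than $\beta/L$ members of $S^*$. Hence some class $V=U_\rho$ with $\rho\ge2$ has $|V\cap S^*|\ge\beta/L$. Each $j\in V\cap S^*$ has
\[
\omega\big(R_j\setminus(X_\rho\cup Q)\big)>\rho/2-1/2\ge\rho/4.
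\]
Sort the points into at most $L$ dyadic ranges of $\deg_V$. For some power of two $\Delta\le m$, the set
\[
Y'=\{i\in R(V\cap S^*)\setminus(X_\rho\cup Q):\Delta\le\deg_V(i)<2\Delta\}
\]
then satisfies $\sum_{i\in Y'}\omega(i)\deg_{V\cap S^*}(i)\ge\beta\rho/(4L^2)$. In particular $\omega(Y')>0$, and Lemma~\ref{lem:peel} gives $\Delta\le\rho|U|/\beta$.

For $i\in Y'$, the star of $i$ in $V$ belongs to $\Cc_{\ell+1}$ and has fewer than $2\Delta$ members. So $\deg_{V\cap S^*}(i)\le2\Pi_a^{(\ell+1)}\Delta^a$, and
\begin{equation}\label{eq:star}
\beta\rho\le8L^2\,\Pi_a^{(\ell+1)}\Delta^a\,\omega(Y').
\end{equation}

Next let $Y=\{i\notin X_\rho:\deg_V(i)\ge\Delta\}\supseteq Y'$. Each set of $V$ costs at most $\rho$ outside $X_\rho$, so $\omega(Y)\le\rho|U|/\Delta$. By Lemma~\ref{lem:core} and \eqref{eq:harm}, there is a $\nu\in(0,1/2]$ such that at least $A\omega(Y')/(8L^2\nu)$ members $j$ of $S^*$ have $\omega(R_j\cap Y')\ge\nu$. All of them lie in the spread
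\[
Z=\{j\in\Uu:\omega(R_j\cap Y)\ge\nu\}\in\Cc_{\ell+1}.
\]
Degrees in $\Uu$ are at most $\Delta_0$, so $|Z|\le\Delta_0\omega(Y)/\nu$. From $|Z\cap S^*|\le\Pi_b^{(\ell+1)}|Z|^b$ and $\nu^{1-b}\le1$ we get
\begin{equation}\label{eq:spread}
A\,\omega(Y')\le8L^2\,\Pi_b^{(\ell+1)}\big(\Delta_0\rho|U|/\Delta\big)^b.
\end{equation}

Combine \eqref{eq:star} and \eqref{eq:spread}, and use $\Delta^{a-b}\le(\rho|U|/\beta)^{a-b}$:
\[
A\beta\rho\le64L^4\,\Pi_a^{(\ell+1)}\Pi_b^{(\ell+1)}\Delta_0^{\,b}\,(\rho|U|)^a\beta^{b-a}.
\]
The lemma follows because $\rho^a\le\rho$ and $\beta^{1+a-b}/|U|^a=(\Pi_\theta^{(\ell)})^{1+a-b}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
If $\rho_0=1$, every set is light in $\Peel(\Uu,|S|)$, and we are done. So let $\rho_0\ge2$, and suppose that the conclusion fails.

The product $\Pi_{1/3}^{(\ell)}\Pi_{1/2}^{(\ell)}\Pi_{2/3}^{(\ell)}$ stays in $[m^{-3},m^3]$. Hence for some $\ell<h$ it grows by a factor of at most $m^{6/h}$ from $\ell$ to $\ell+1$, and so does each of its three factors. Fix this $\ell$, omit it from the notation, and put
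\[
\bar A=\frac{A}{64L^4m^{12/h}}>m^{4/13}.
\]
Apply Lemma~\ref{lem:key} with $(a,b)=(1,\frac12)$, $(\frac12,0)$, $(\frac23,\frac13)$ and $(1,0)$, in this order:
\begin{align}
\bar A\,\Pi_{2/3}^{3/2}&\le\Pi_{1/2}\,\Delta_0^{1/2},\label{eq:i1}\\
\bar A\,\Pi_{1/3}^{3/2}&\le\Pi_{1/2}\,\tau,\label{eq:i2}\\
\bar A\,\Pi_{1/2}^{4/3}&\le\Pi_{2/3}\,\Pi_{1/3}\,\Delta_0^{1/3},\label{eq:i3}\\
\bar A\,\Pi_{1/2}^{2}&\le\tau.\label{eq:i4}
\end{align}
Multiply the squares of \eqref{eq:i1} and \eqref{eq:i2} by the cube of \eqref{eq:i3}. All the densities cancel, leaving
\begin{equation}\label{eq:seven}
\bar A^7\le(\tau\Delta_0)^2=\rho_0^2m^2.
\end{equation}

It remains to bound $\rho_0$. The costs of the sets in $S^*$ sum to at least $\tau\rho_0/(8L)$, while their union costs at most $\tau/A$. So some point lies in at least $A\rho_0/(8L)\ge\bar A\rho_0$ of them. Its star in $\Uu$ belongs to $\Cc_0$ and has at most $\Delta_0$ members, which gives $\bar A\rho_0\le\Pi_{1/2}\Delta_0^{1/2}$. Squaring and using \eqref{eq:i4}, we get $\bar A^3\rho_0^2\le\tau\Delta_0=\rho_0m$, that is, $\rho_0\le m/\bar A^3$. Now \eqref{eq:seven} yields $\bar A^{13}\le m^4$, a contradiction.
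\end{proof}

\section{Obtaining a $k$-DNF Condition}
We now give each point a mass $p(i)\ge0$ in addition to its cost. An instance consists of sets $T_1,\dots,T_m\subseteq\Omega$, an integer $t\le m$, numbers $M,E>0$, and $\gamma\in(0,1/2]$. We write $T(J)=\bigcup_{j\in J}T_j$.

\subsection{Covering without Double Counting}
\begin{theorem}\label{thm:cover}
For every fixed $\eta>0$, there is a deterministic polynomial-time algorithm that either fails or returns a family $J$ with
\[
p(T(J))\ge(1-\gamma)M,\quad
\omega(T(J))=O\big(m^{4/13+\eta}\log(2/\gamma)\,E\big),\quad
|J|=O\big(tL^2\log(2/\gamma)\big).
\]
It does not fail if some family $S_{\rm opt}$ of at most $t$ sets has $p(T(S_{\rm opt}))\ge M$ and $\omega(T(S_{\rm opt}))\le E$.
\end{theorem}

Take $h=\lceil24/\eta\rceil$ and $A$ as in Theorem~\ref{thm:structure}. We build $J$ in rounds, using Algorithm~\ref{alg:round}. It calls the greedy algorithm for maximum coverage, which chooses at most $\beta$ sets and covers at least a $1-1/e$ fraction of the largest mass that $\beta$ sets can cover~\cite{nwf}.

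\begin{algorithm}[h]
\caption{One round of covering}\label{alg:round}
\begin{algorithmic}
\FOR{each trial $(\tau,\rho_0)\in\{1,\dots,t\}\times\{1,2,4,\dots,2^{L-1}\}$}
\STATE Scale the costs and $E$ so that $AE=\tau$. Ignore the sets of cost more than $\tau$.
\STATE Peel the remaining sets with budget $\tau$. Put $\Uu=U_{\rho_0}$ and $R_j=T_j\setminus X_{\rho_0}$.
\STATE Build $\Cc_h$ for $(R_j)_{j\in\Uu}$. Put $v=M/(L\tau)$ and $J=\emptyset$.
\WHILE{$p(T(J))<\tau v/(4L)$}
\STATE For each $U\in\Cc_h$ and $\beta\in\{1,\dots,\tau\}$, greedily choose at most $\beta$ indices $j$ in the light class of $\Peel(U,\beta)$, so that their sets $T_j$ cover mass outside $T(J)$.
\STATE If some choice gains mass at least $\beta v/(4L)$, add it to $J$. Otherwise abandon the trial.
\ENDWHILE
\STATE \textbf{Return} $J$ if the trial was not abandoned.
\ENDFOR
\STATE \textbf{Fail.}
\end{algorithmic}
\end{algorithm}

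\begin{lemma}\label{lem:round}
Any output of Algorithm~\ref{alg:round} has $|J|\le2t$, $p(T(J))\ge M/(4L^2)$ and $\omega(T(J))\le3LAE$. If $S_{\rm opt}$ exists, the algorithm does not fail.
\end{lemma}
\begin{proof}
The bound on the mass is the stopping rule. In any trial, the accepted values of $\beta$ other than the last sum to less than $\tau$, so all of them sum to less than $2\tau$. This bounds $|J|$ and the number of iterations. By Lemma~\ref{lem:peel}, each accepted choice costs at most $L\beta$ outside $X_{\rho_0}$, and $X_{\rho_0}$ costs at most $L\tau$. The total is at most $3L\tau=3LAE$.

Now suppose that $S_{\rm opt}$ exists. Assign each point of $T(S_{\rm opt})$ to one member of $S_{\rm opt}$ containing it. By \eqref{eq:harm}, for some $\tau\le t$ there is a subfamily $S_1$ of $\tau$ sets, each with assigned mass at least $v=M/(L\tau)$. None of them is ignored, since their union has scaled cost at most $\tau/A$. For some $\rho_0$, the class $\Uu$ contains at least $\tau/L$ of them. It is $(\tau,\rho_0)$-reduced by Lemma~\ref{lem:peel}. We show that this trial is never abandoned.

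While $p(T(J))<\tau v/(4L)$, fewer than $\tau/(2L)$ members of $S_1$ have more than $v/2$ of their assigned mass covered. Let $S$ consist of the other members of $S_1\cap\Uu$. Theorem~\ref{thm:structure} applies to $S$, and gives a pair $(U,\beta)$ whose light class contains $\lceil\beta/L\rceil\le\beta$ members of $S$. Their assigned points are disjoint, so together they cover new mass at least $\beta v/(2L)$. The greedy choice gains at least half of this, and so can be accepted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Run Algorithm~\ref{alg:round} repeatedly. After each round, subtract the newly covered mass from the target and set the mass of covered points to zero. Costs are not changed. Stop when the remaining target is at most $\gamma M$, and fail if a round fails. If $S_{\rm opt}$ exists, it meets the remaining target in every round, so no round fails.

Each round multiplies the remaining target by at most $1-1/(4L^2)$. So there are at most $\lceil4L^2\ln(1/\gamma)\rceil$ rounds, and the total cost is $O(L^3A\log(2/\gamma)E)$. Finally, $L^3A\le65L^7m^{4/13+\eta/2}=O(m^{4/13+\eta})$.
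\end{proof}

In Partial Red-Blue Set Cover, we must cover $M$ blue points while covering as few red points as possible. Red-Blue Set Cover is the case in which $M$ is the number of all blue points.

\begin{corollary}
For every fixed $\eta>0$, both problems have a deterministic polynomial-time $O(m^{4/13+\eta}\log(2M))$-approximation.
\end{corollary}
\begin{proof}
An optimum of zero is detected by taking all sets with no red point. Otherwise, give red points cost $1$ and mass $0$, and blue points cost $0$ and mass $1$. Apply Theorem~\ref{thm:cover} with $t=m$, $\gamma=1/(2M)$ and every $E\in\{1,\dots,|\Omega|\}$, and keep the cheapest output.
\end{proof}

\subsection{Greedy Set Cover}
For the bounds in terms of $t$ we use the usual greedy algorithm for partial cover (cf.~\cite{slavik,jlm}). A small charge per set keeps the formula short.

\begin{lemma}\label{lem:greedy}
There is a polynomial-time algorithm that either fails or returns $J$ with $p(T(J))\ge(1-\gamma)M$, $\omega(T(J))\le2E\ln(e/\gamma)$ and $|J|\le2t\ln(e/\gamma)$. It does not fail if some family $S$ of at most $t$ sets has $p(T(S))\ge M$ and $\sum_{j\in S}\omega(T_j)\le E$.
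\end{lemma}
\begin{proof}
Discard the sets of cost more than $E$, and give the others the price $\pi_j=\omega(T_j)+E/t\le2E$. Repeatedly add the set with the most new mass per unit price, until the deficit $M-p(T(J))$ is at most $\gamma M$. Fail if no set adds mass or if the total price exceeds $2E\ln(e/\gamma)$. Any output then has the stated properties.

If $S$ exists, its total price is at most $2E$ and its uncovered mass is at least the deficit. So choosing $j$ multiplies the deficit by at most $1-\pi_j/(2E)\le e^{-\pi_j/(2E)}$. The price paid before the last step is therefore at most $2E\ln(1/\gamma)$, and the last step adds at most $2E$.
\end{proof}

\subsection{Generalization and Proof of the Main Theorem}\label{sec:gen}
Algorithm~\ref{alg:main} puts the pieces together. Let $t'=O(tL^2\log(2/\gamma))$, with $t'\ge\max\{s,t\}$, bound the number of terms in any formula that it produces.

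\begin{algorithm}[h]
\caption{Conditional linear regression}\label{alg:main}
\begin{algorithmic}
\STATE Let $\Omega$ be the $N$ examples, each of mass $1/N$. Let $T_j$ be those satisfying the $j$th term.
\FOR{each $k$-DNF $\cc$ with at most $s$ terms}
\STATE Find $\w_\cc\in\Hh$ minimizing the convex function $\hat F_\cc$ to within $\gamma\mu/2$.
\STATE Give example $i$ the cost $(z^{(i)}-\langle\w_\cc,\y^{(i)}\rangle)^2/N$.
\FOR{each $M\in\{\frac1N,\frac2N,\dots,1\}$ and each $E\in\{\gamma\mu,2\gamma\mu,4\gamma\mu,\dots\}$ with $E\le2t(\Lambda+1)$}
\STATE Run the algorithms of Theorem~\ref{thm:cover} and Lemma~\ref{lem:greedy}, with $\gamma/8$ in place of $\gamma$.
\STATE Record $(\cc',\w_\cc)$ for each resulting formula $\cc'$ with $\hat P(\cc')\ge(1-\gamma/2)\mu$.
\ENDFOR
\ENDFOR
\STATE \textbf{Return} the recorded pair with the least empirical conditional loss.
\end{algorithmic}
\end{algorithm}

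We use the Rademacher bound for linear predictors~\cite{bm,kst} in the following form. Given $q$ independent examples with $\|\y\|_2\le B$ and $|z|\le Br$, with probability $1-\delta'$ the empirical and true mean squared errors of all $\w\in\Hh$ differ by $O(\Lambda\sqrt{\log(2/\delta')/q})$.

\begin{lemma}\label{lem:gen}
For $N$ as in Theorem~\ref{thm:main}, with probability at least $1-\delta$, all $k$-DNFs $\cc$ with at most $t'$ terms and all $\w\in\Hh$ satisfy
\[
|\hat P(\cc)-P(\cc)|,\ \ |\hat F_\cc(\w)-F_\cc(\w)|\ \le\ \frac\gamma8\max\{P(\cc),\mu\}.
\]
\end{lemma}
\begin{proof}
Let $\xi=t'\ln(m+1)+\ln(4/\delta)$, and fix $\cc$. By Bernstein's inequality, except with probability $2e^{-\xi}$,
\[
|\hat P(\cc)-P(\cc)|=O\big(\sqrt{P(\cc)\xi/N}+\xi/N\big).
\]
Conditioned on which examples satisfy $\cc$, those $N\hat P(\cc)$ examples are independent draws from $D$ given $\cc$. Apply the Rademacher bound to them, if there are any, and multiply by $\hat P(\cc)$. Except with probability $2e^{-\xi}$, all $\w\in\Hh$ then satisfy
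\[
|\hat F_\cc(\w)-F_\cc(\w)|\le O\Big(\Lambda\sqrt{\hat P(\cc)\xi/N}\Big)+\Lambda|\hat P(\cc)-P(\cc)|.
\]
Both claims follow once $N$ is a large constant times $(1+\Lambda)^2\xi/(\mu\gamma^2)$. Take a union bound over the at most $(m+1)^{t'}$ formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time is polynomial for fixed $k,s,\eta$. Assume the event of Lemma~\ref{lem:gen}. On subformulas of $\cc^*$ the deviations are at most $\gamma\mu^*/8$, which gives \eqref{eq:fit}.

Consider the runs with $M=\hat P(\cc^*)$. Any output has empirical probability at least $(1-\gamma/8)^2\mu^*\ge(1-\gamma/2)\mu^*$. It is therefore recorded, and its empirical conditional loss is at most $2/\mu^*$ times its cost. The terms of $\cc^*$ are a witness for Lemma~\ref{lem:greedy} when $E\ge\sum_{T\in\cc^*}\hat F_T(\w_\cc)$, and for Theorem~\ref{thm:cover} when $E\ge\hat F_{\cc^*}(\w_\cc)$. Both thresholds are at most $t\Lambda$. For each threshold $E_0$, the algorithm thus tries some $E$ with $E_0\le E\le2\max\{E_0,\gamma\mu\}$. In particular, some pair is recorded.

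Under (a), take the rule $\w_T$ of Lemma~\ref{lem:list}. The first threshold is then $O(t\mu^*(K(\epsilon+\gamma)+\lambda r^2))$. Under (b), take $\w_{\cc_0}$. The second threshold is then $O(\mu^*(\epsilon+K\gamma+\lambda r^2))$, and the first is at most $t$ times the second. In each case, the cost bounds of Lemma~\ref{lem:greedy} and Theorem~\ref{thm:cover} show that some recorded pair has empirical conditional loss within the claimed bound. So does the returned pair $(\hat\cc,\hat\w)$.

Finally, $\hat P(\hat\cc)\ge(1-\gamma/2)\mu$ and Lemma~\ref{lem:gen} imply $P(\hat\cc)\ge(1-\gamma)\mu$. Hence $\max\{P(\hat\cc),\mu\}\le2P(\hat\cc)$, and the same lemma gives
\[
\frac{F_{\hat\cc}(\hat\w)}{P(\hat\cc)}\le2\,\frac{\hat F_{\hat\cc}(\hat\w)}{\hat P(\hat\cc)}+\gamma.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:hard}
Say that an algorithm \emph{achieves the factor $\alpha$} if it runs in time polynomial in $n,d,B,r,1/\mu,1/\gamma$ and, with probability $2/3$, returns a condition of probability at least $(1-\gamma)\mu$ and a linear rule of conditional loss at most $\alpha(\epsilon+\gamma)$. Here the condition may be any Boolean function of $\x$.

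\begin{theorem}\label{thm:hard}
Fix $k\ge1$ and $\eta\in(0,1)$, and assume $\mathrm{NP}\ne\mathrm{RP}$.
\begin{enumerate}
\item[(i)] No algorithm achieves the factor $n^{k(1-\eta)}$ or $t^{1-\eta}$, even if $\Sigma_T=\Sigma_{\cc^*}\succeq I/n$ for every term $T$ of $\cc^*$, and the residual of $\w^*$ on $\cc^*$ is symmetric and bounded by $1$.
\item[(ii)] With no hypothesis on the covariances, no algorithm achieves a factor polynomial in $n$ and $d$, even if $z=\langle\w^*,\y\rangle$ on $\cc^*$.
\end{enumerate}
\end{theorem}

The instances in (i) have $S_0=0$, a subgaussian residual, and a Lipschitz, strongly convex loss. They thus meet the stated hypotheses of the main theorem of~\cite{cjllr}, and those of Theorem~\ref{thm:main}(a) with $K=1$ and $\lambda=0$. The reduction begins by encoding a formula as a feasible subsystem of linear equations, in the manner of Amaldi and Kann~\cite{ak}. We then add a few points that are shared by many terms. They make the covariances equal while contributing almost nothing to the loss.

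\begin{proof}
We reduce from positive 1-in-3-SAT, which is NP-complete~\cite{schaefer}. Take an instance with $d$ variables and $q-d$ clauses, and call each variable and each clause a \emph{slot}. The vector of a variable is its standard basis vector. The vector of a clause is the sum of the vectors of its three variables. A variable with vector $\y$ has two equations, $\langle\w,\y\rangle=0$ and $\langle\w,\y\rangle=1$. A clause with vector $\y$ has the one equation $\langle\w,\y\rangle=1$.

Say that $\w$ \emph{fits} an equation if it errs by less than $1/4$. A vector that fits $q$ equations fits exactly one in each slot. Rounding it to $\{0,1\}^d$ leaves every clause sum at distance less than $1$ from $1$, and so gives a satisfying assignment.

\emph{The distribution.} Let $g\ge1$ be an integer. We use attributes $x_{e,i}$ and $x'_{j,i}$, for equations $e$, $2\le j\le k$ and $1\le i\le g$. Thus $qg\le n\le(2q+k)g$. For each $e$ and $i_1,\dots,i_k$, form the term
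\[
x_{e,i_1}\wedge x'_{2,i_2}\wedge\dots\wedge x'_{k,i_k}.
\]
Give it one \emph{private} point, on which exactly these $k$ attributes are true and $(\y,z)$ is given by $e$. For each $e$, also create $q-1$ \emph{shared} points, one for each slot other than that of $e$. On these, the true attributes are all $x_{e,i}$ and all $x'_{j,i}$, the vector $\y$ is that of the slot, and $z=0$. The distribution picks a uniformly random point and multiplies $(\y,z)$ by a random sign. Put $B=3$, $r=\sqrt d$, $\mu=q/(q+d)$ and $t=qg^k\le n^k$.

\emph{The promise.} Let $\w^*\in\{0,1\}^d$ be a satisfying assignment, and let $\cc^*$ consist of the $t$ terms of the $q$ equations that it satisfies. Then $P(\cc^*)=\mu$. Each term contains exactly one point for each slot, and $\cc^*$ contains exactly $g^k+q-1$ for each slot. So all these covariances equal the average of $\y\y^\top$ over the slots, which dominates $I/q$. On $\cc^*$, the residual is zero at private points and at most $1$ in magnitude at shared points. The conditional loss is therefore at most $q/g^k$.

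\emph{Decoding.} Suppose that $\gamma\le1/(8q)$ and that there are at most $g^k/4$ shared points. Then there are at most $3qg^k$ points in all. A condition of probability at least $(1-\gamma)\mu$ contains at least $(1-\gamma)qg^k$ points, and hence at least $(q-\frac12)g^k$ private points. If $\hat\w$ fits at most $q-1$ equations, it errs by at least $1/4$ on at least $g^k/2$ of these. Its conditional loss is then at least $1/(96q)$. So any smaller loss yields a satisfying assignment, which we can check.

For (i), take $\epsilon=\gamma=q/g^k$. There are at most $2q^2$ shared points, so decoding works when $g^k\ge8q^2$. Moreover,
\[
t^{1-\eta}(\epsilon+\gamma)\le n^{k(1-\eta)}(\epsilon+\gamma)\le2q(2q+k)^kg^{-k\eta},
\]
which is less than $1/(96q)$ for a suitable $g$ polynomial in $q$.

For (ii), take $g=1$ and omit the shared points. We still have $P(\cc^*)=\mu$, and now $\epsilon=0$. Given a polynomial factor $\alpha\ge1$, take $\gamma=1/(100q\alpha)$. In both cases the algorithm would put positive 1-in-3-SAT in RP.
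\end{proof}

\section{Directions for future work}
We have not determined the best exponent for the covering problem. It is at most $4/13$, and at least $1/4$ under the conjecture used in~\cite{cmv}. Inequality~\eqref{eq:seven} would give $2/7$ were it not for the factor $\rho_0$. That factor appears because the first peeling sees only the total cost of each set, and not the part that later proves hard to share.

Our running time has an exponent proportional to $1/\eta$, and we do not expect the algorithm to be practical as it stands. A shorter list of candidate families would be useful. Finally, Theorem~\ref{thm:cover} uses nothing about the loss except that it is nonnegative. It can therefore serve any conditional prediction task, such as classification, for which a short list of candidate rules can be found.

\end{document}
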